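# When does a random-projection ensemble find the central mean subspace?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-projection ensemble dimension reduction keeps the best of $M$ random $d$-dimensional projections of a $p$-dimensional covariate, repeats this many times, and returns the leading eigenvectors of the average winner. We ask whether these eigenvectors span the central mean subspace when data and repetitions are unlimited. For Gaussian covariates and projections, the answer is not monotone in $M$. There is a quadratic two-index model in which the method succeeds for $\log M\lesssim d^2$ and for $\log M\gtrsim p$, but in between ranks a signal direction last, behind every noise direction. More generally, over links whose directions all appear by Hermite degree $k$, we show that the region of failure is, up to constants,
$$d^2(d/p)^{k/2-1}\lesssim d+\log M\lesssim p .$$
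It closes when $d$ reaches order $p^{k/(k+2)}$. We also prove that the recommended choice $d=\lceil p^{1/2}\rceil$, $M=10p$ recovers the subspace for every fixed square-integrable link once $p$ is large. In that case the singular values measure the gradient outer product of a smoothed link.

**Keywords:** Central mean subspace, exhaustiveness, Fisher consistency, random projection, sufficient dimension reduction.

## 1 Introduction

Sufficient dimension reduction replaces a $p$-dimensional covariate $X$ by a few linear combinations that determine the conditional mean of a response $Y$. Their span is the *central mean subspace* (Cook and Li, 2002). Many estimators of it take the leading eigenvectors of a matrix built from the data. The first question about such a method is whether the population matrix has the right leading eigenspace, since no amount of data will help if it does not.

Zhou and Cannings (2024) build their matrix by selection. They draw $L$ groups of $M$ random projections, keep the best predictor in each group, and average the outer products of the winners. Their Theorem 1 bounds the error by a Monte Carlo term of order $L^{-1/2}$ plus an infinite-simulation term. The second term carries all the dependence on $M$ and on the projection dimension $d$, and they choose these two parameters by simulation. One might expect selection to favour every relevant direction, and a larger $M$ to be harmless apart from overfitting.

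In this paper we show that both expectations can fail, and we determine when. Section 3 gives sufficient conditions for recovery, first for a fixed link function (Theorem 2) and then uniformly over a class of links (Theorem 3). These cover groups of size two, where each winner is nearly orthogonal to the target. Theorem 4 shows that the uniform condition is sharp. Throughout the remaining range there is an additive two-index model in which selection *repels* a relevant direction, and another in which that direction leaves no trace in the population matrix. Overfitting plays no part, because the projections are ranked by their true risks. In Section 4 we identify what the singular values estimate.

Exhaustive recovery of the target is a classical concern in inverse regression; see Li, Zha and Chiaromonte (2005) and Li and Wang (2007). The expected gradient outer product is always exhaustive (Samarov, 1993; Xia et al., 2002), and Zhu et al. (2026) give recent guarantees for its kernel estimate. For Gaussian multi-index models, Bietti, Bruna and Pillaud-Vivien (2023) express the risk of a subspace through the Hermite expansion of the link, and show that it has no bad local minima. We use their representation, so the failure found here occurs on a landscape that is benign for local search.

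Selection within groups of random projections goes back to Cannings and Samworth (2017). The recovery guarantees of Gataric, Wang and Samworth (2020) and Tian and Feng (2021) concern axis-aligned projections and sparse signals. The closest analysis of a winner's second moment that we know is by Shir and Yehudayoff (2020). They relate the covariance of the best of many Gaussian vectors to the Hessian of a convex quadratic objective, and we start from the same order-statistic formula for the winner's density. We are not aware of earlier results locating the values of $(d,M)$ for which the ensemble is exhaustive.

Section 2 describes the setting, Sections 3 and 4 state the results, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Statistical setting and methodology

Let $X\sim N_p(0,I)$ and $\mathbb EY^2<\infty$, and suppose that
$$\mathbb E(Y\mid X)=g_0(A_0^TX).$$
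Here $A_0=(a_1,\dots,a_{d_0})$ has orthonormal columns and $d_0\ge1$ is minimal. The target is the column space $\mathcal S(A_0)$, and $d_{\mathrm F}$ denotes the Frobenius sin-theta distance. Throughout, $M\ge2$ and $d+d_0+1\le p/2$. We write
$$\rho:=d/p,\qquad \ell:=d+\log M .$$

Let $Z\sim N_{d_0}(0,I)$, and let $T_j:=(j!)^{-1/2}\,\mathbb E\{g_0(Z)\mathrm{He}_j(Z)\}$, where $\mathrm{He}_j$ is the $j$th Hermite tensor. Then $T_j$ is a symmetric $j$-tensor and $\operatorname{Var}g_0(Z)=\sum_{j\ge1}\|T_j\|^2$. Write $T_j(u)$ for its contraction with a vector $u$, and define the positive semidefinite matrix $N_j$ by $u^TN_ju=\|T_j(u)\|^2$.

If $T_j(u)=0$ for all $j$, then $g_0$ is constant in direction $u$. Minimality of $d_0$ therefore implies that $\sum_{j\le k}N_j\succ0$ for some finite $k$. We call the least such $k$ the *order* of $g_0$.

### 2.1 The algorithm and its population version

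We study Algorithm 1 of Zhou and Cannings (2024) with their Gaussian projections, so each $\mathbf P\in\mathbb R^{p\times d}$ has independent, uniformly distributed unit columns. In each of $L$ groups, the $n$ observations are split at random. A base regression method is fitted to $n_1$ of them after each of $M$ projections, and the projection with the least squared error on the other observations is kept. The matrix $\hat\Pi$ is the average of $\mathbf P\mathbf P^T$ over the $L$ winners. Its eigenvectors, in decreasing order of eigenvalue, are $U_1,\dots,U_p$, and $\hat A_0:=(U_1,\dots,U_{d_0})$.

Let $H$ be the orthogonal projector onto the range of $\mathbf P$, and put $B:=A_0^THA_0$. Conditioning on $HX$ applies $H^{\otimes j}$ to the $j$th Hermite coefficient. Hence, as in Bietti et al. (2023), the least risk attainable after projection is $\operatorname{Var}Y-S(B)$, where
$$S(B):=\sum_{j\ge1}\langle T_j,B^{\otimes j}T_j\rangle. \tag{1}$$
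Let $\mathbf P_\star$ maximise $S$ among $M$ independent projections, and define
$$\Pi^\star:=\mathbb E(\mathbf P_\star\mathbf P_\star^T).$$

The distribution function $F$ of $S=S(B)$ is absolutely continuous (see Appendix A.1). The winner therefore has density $w(S)$ with respect to an unselected projection, where $w:=MF^{M-1}$. Rotations within the range of $\mathbf P$ give $\mathbb E(\mathbf P\mathbf P^T\mid H)=H$, so $\Pi^\star=\mathbb E\{w(S)H\}$. Invariance under orthogonal maps of $\mathcal S(A_0)^\perp$ then yields
$$\Pi^\star=\lambda I+A_0\Delta A_0^T,\qquad \lambda:=\frac{\mathbb E\{w(S)(d-\operatorname{tr}B)\}}{p-d_0},\qquad \Delta:=\mathbb E\{w(S)B\}-\lambda I. \tag{2}$$

Every noise direction thus has eigenvalue $\lambda$. We call the ensemble *Fisher consistent* if $\Delta\succ0$. This is automatic when $d_0=1$, since the winner then maximises the scalar $B$.

The next result transfers statements about $\Pi^\star$ to the algorithm. Call the base method *consistent* if, for almost every $\mathbf P$, its excess risk over $\mathbb E(Y\mid\mathbf P^TX)$ tends to zero in probability as $n_1\to\infty$.

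**Proposition 1.** *Let $\pi_n$ be the probability that the winner of a group is not its maximiser of $S$. Then*
$$\mathbb E\|\hat\Pi-\Pi^\star\|_F\le d(2\pi_n+L^{-1/2}).$$
*If $\Delta\succ0$, then also*
$$\mathbb E\,d_{\mathrm F}\bigl(\mathcal S(\hat A_0),\mathcal S(A_0)\bigr)\le\frac{2d(2\pi_n+L^{-1/2})}{\lambda_{\min}(\Delta)} .$$
*For fixed $p,d,M$ and a consistent base method, $\pi_n\to0$ as $n_1\to\infty$ and $n-n_1\to\infty$.*

For comparison, the infinite-simulation term of Zhou and Cannings (2024) converges in this limit to $2d_0^{1/2}\|\Pi^\star-A_0A_0^T\|_{\mathrm{op}}$. Lemma 6(i) below gives $\mathbb E\{w(S)\|B\|_{\mathrm{op}}\}\le8(d_0d+\log M)/p$. Their bound is therefore at least $d_0^{1/2}$, the largest possible error, whenever $d_0d+\log M\le p/16$. In this range, success depends on the signs of the small eigenvalues of $\Delta$.

## 3 Choice of $M$ and $d$

### 3.1 A fixed link function

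Our first result needs no smoothness of the link.

**Theorem 2.** *Let $k\ge2$, and let $g_0$ have order at most $k$. There are $c,C>0$, depending only on $g_0$ and $k$, with the following property. If $d_0\le d\le cp$ and*
$$\min(\ell,p)\le c\,d^{1+2/k}\qquad\text{or}\qquad\log M\ge Cp,$$
*then the ensemble is Fisher consistent, and*
$$\lambda_{\min}(\Delta)\ge\frac{c\,\rho^k}{\min(\ell,p)} . \tag{3}$$

In particular, $d=\lceil p^{1/2}\rceil$ and $M=10p$ give Fisher consistency for every link once $p$ is large. Much less is needed: $M=2$ suffices, with a projection dimension that depends on $g_0$ but not on $p$. In both cases (3) shows that polynomially many groups control the Monte Carlo term in Proposition 1.

### 3.2 Uniform guarantees

Since $M$ and $d$ are chosen without knowing the link, we next ask for a choice that works over a class. Define
$$\mathcal G(d_0,k,\kappa):=\Bigl\{g_0:\ \sum_{j\ge1}j\|T_j\|^2\le1,\quad\sum_{j\le k}N_j\succeq\kappa I\Bigr\}.$$
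The first condition says that $\mathbb E\|\nabla g_0(Z)\|^2\le1$. The second says that every direction has strength at least $\kappa$ by degree $k$. The critical value of $\ell$ turns out to be
$$\ell_k:=d^2\rho^{k/2-1}.$$

**Theorem 3.** *Let $k\ge2$ and $\kappa>0$. There are $c,C>0$, depending only on $d_0,k,\kappa$, with the following property. If $d_0\le d\le cp$ and*
$$\min(\ell,p)\le c\,\ell_k\qquad\text{or}\qquad\log M\ge Cp,$$
*then (3) holds for every $g_0\in\mathcal G(d_0,k,\kappa)$.*

### 3.3 A window of inconsistency

Let $h_j$ be the orthonormal Hermite polynomials, and consider the additive links
$$g^{\gamma}(z_1,z_2):=\frac{h_2(z_1)-\gamma h_2(z_2)+\gamma_0\mathbf 1_{\{k\ge3\}}h_k(z_2)}{(k+4)^{1/2}} . \tag{4}$$

**Theorem 4.** *For each $k\ge2$ there are $\gamma_0\in(0,1)$ and $c,C>0$ with the following property. Put $\kappa_0:=\gamma_0^2/(k+4)$, and suppose that*
$$\max(C,\ell_k)\le\ell\le cp .$$

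*(i) For $\gamma=\gamma_0\min(1,\ell/d^2)$, the link $g^\gamma$ belongs to $\mathcal G(2,k,\kappa_0)$, and $\Delta$ is diagonal with $\Delta_{11}>0>\Delta_{22}$. Thus $a_2$ spans the eigenspace of the smallest eigenvalue of $\Pi^\star$.*

*(ii) For another value of $\gamma$, the link $g^\gamma$ belongs to $\mathcal G(2,k,\kappa_0)$ and $\Pi^\star=\lambda I+\Delta_{11}a_1a_1^T$. This matrix does not depend on $a_2$.*

In case (i), Proposition 1 shows that $|U_p^Ta_2|\to1$ in probability for any consistent base method, as $n_1$, $n-n_1$ and $L$ grow. The direction is lost even if we keep $p-1$ singular vectors. Case (ii) shows that no other way of processing $\Pi^\star$ succeeds over the whole class.

The mechanism can be seen from the score, which for $k\ge3$ is proportional to
$$B_{11}^2-2\gamma B_{12}^2+\gamma^2B_{22}^2+\gamma_0^2B_{22}^k .$$
Mixing two directions of opposite curvature cancels part of the signal, and this produces the negative term. Heuristically, a winner has $B_{11}\asymp\ell/p$, $B_{12}^2\asymp\ell/p^2$ and $B_{22}\asymp\rho$. Its overlap with $a_2$ therefore costs about $\gamma\ell/p^2$ and earns about $\gamma^2\rho^2+\gamma_0^2\rho^k$. The cost dominates for some $\gamma$ once $\ell\gtrsim\ell_k$.

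For $k=2$, the link in (i) is a fixed saddle, equivalent to $z_1^2-\gamma_0z_2^2$, and quadratic least squares is correctly specified after every projection. When $C\le d\le cp^{1/2}$, the algorithm is consistent for $\log M\le cd^2$, inconsistent for $d^2\le\log M\le cp$, and consistent again for $\log M\ge Cp$. In particular, Theorem 2 is sharp for $k=2$.

Theorems 3 and 4 also determine the projection dimension that is needed. For $d_0=2$, $\kappa\le\kappa_0$ and $C\le d\le cp$, the following orders are necessary and sufficient for Fisher consistency over $\mathcal G(2,k,\kappa)$.

| Group size | Required order of $d$ |
|---|---|
| any given $M$ with $2\le M\le e^d$ | $p^{1-2/k}$ |
| all $M\ge2$ simultaneously | $p^{k/(k+2)}$ |

Thus $p^{1/2}$, which Zhou and Cannings (2024) recommend on empirical grounds, is exactly the order at which every group size becomes safe for $k=2$. With $M=10p$ and $p$ large, it is uniformly valid for $k\le3$ but not for $k\ge5$.

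## 4 Interpretation of the singular values

The singular values of $\hat\Pi$ are used as measures of the importance of directions. To say what they measure, define a smoothed link and its gradient outer product by
$$g_\rho(z):=\mathbb E\,g_0\bigl(\rho^{1/2}z+(1-\rho)^{1/2}Z\bigr),\qquad\Lambda_\rho:=\mathbb E\{\nabla g_\rho(Z)\nabla g_\rho(Z)^T\}=\sum_{j\ge1}j\rho^jN_j .$$

**Theorem 5.** *Fix $g_0$, and suppose that $d\to\infty$, $d/p\to0$ and $\log M=o(d)$. Then there are scalars $\omega=\omega(g_0,p,d,M)>0$ such that*
$$(1-o(1))\,\omega\Lambda_\rho\preceq\Delta\preceq(1+o(1))\,\omega\Lambda_\rho .$$

The approximation is relative in every direction, although the condition number of $\Lambda_\rho$ may diverge. Let $k_i$ be the least degree with $\operatorname{rank}\sum_{j\le k_i}N_j\ge i$. By the Courant–Fischer theorem, the $i$th eigenvalue of $\Delta$ has order $\omega\rho^{k_i}$. Directions are therefore ranked first by the degree at which they appear, and only then by strength.

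For example, Model 8 of Zhou and Cannings (2024) has $g_0(z)=z_1(z_1+z_2+1)$. With their choice of $d$ and $M$, the ratio of the two eigenvalues of $\Delta$ is asymptotic to $p^{-1/2}$.

## 5 Discussion and extensions

A larger group improves the risk of each winner, but it can damage the eigenspace of their average. The remedy is to increase the projection dimension, and Theorems 3 and 4 say by how much.

Our results rely on Gaussian covariates and rotation-invariant projections. They do not cover the Cauchy component of the mixture that Zhou and Cannings (2024) recommend for sparse problems. The constants are not optimised, and we make no claim about the size of the effect at the dimensions used in their experiments.

Two questions remain. We have not bounded $\pi_n$ in finite samples, since such a bound depends on the base method. We also do not know whether the fixed-link exponent $1+2/k$ in Theorem 2 is sharp for $k\ge3$.

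## A Technical results and proofs

Write $r:=d_0$, $q:=p-r$ and $\alpha:=(p-d-r-1)/2\ge p/4$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices. The positive constants $c,C$ may change between appearances. The function $S$ is increasing in the Loewner order, because $B\mapsto B^{\otimes j}$ is.

### A.1 Preliminaries

We may write $B=W^TW$, where $W$ is a $d\times r$ block of a Haar orthogonal matrix. We use three standard facts.

* The density of $W$ is proportional to $\det(I-W^TW)^\alpha$ on $\{\|W\|<1\}$ (Eaton, 1989, Chapter 7).
* If $d\ge r$, then $B$ is distributed as $O\operatorname{diag}(x)O^T$. Here $O$ is Haar, and $x\in(0,1)^r$ is independent of $O$ with density proportional to $\prod_ix_i^{(d-r-1)/2}(1-x_i)^\alpha\prod_{i<j}|x_i-x_j|$ (Muirhead, 1982, Section 3.3).
* For a unit vector $u$ (Dasgupta and Gupta, 2003, Lemma 2.2),
$$\mathbb P(u^TBu\ge b\rho)\le(be^{1-b})^{d/2}\ \ (b>1),\qquad\mathbb P(u^TBu\le b\rho)\le(be^{1-b})^{d/2}\ \ (b<1). \tag{5}$$

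By (1), $S$ has positive derivative along almost every ray $s\mapsto sW$. Polar coordinates then show that $F$ is absolutely continuous.

*Proof of Proposition 1.* Let $\tilde\Pi$ be the average formed from the maximisers of $S$ in the same $L$ groups. Since $\|\mathbf P\mathbf P^T\|_F\le d$, we have $\mathbb E\|\hat\Pi-\tilde\Pi\|_F\le2d\pi_n$ and $\mathbb E\|\tilde\Pi-\Pi^\star\|_F^2\le d^2/L$. This gives the first bound. The second follows from Yu et al. (2015, Theorem 2), which bounds $d_{\mathrm F}$ by $2\|\hat\Pi-\Pi^\star\|_F$ divided by the eigengap of $\Pi^\star$.

For a fixed projection, the root mean squared validation errors of the fitted and true regression functions differ by at most their empirical $L^2$ distance. Given the training data, the square of this distance has mean equal to the excess risk. By the law of large numbers, each mean squared validation error therefore converges in probability to $\operatorname{Var}Y-S(B)$. The $M$ limits are almost surely distinct, so $\pi_n\to0$. ∎

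**Lemma 6.** *(i) $\mathbb Ee^{p\|B\|/8}\le\mathbb E\det(I-B)^{-p/8}\le e^{rd}$.*

*(ii) For $s>0$ and any event $\mathcal A\subseteq\{S\le s\}$,*
$$\mathbb E\{w'(S)\mathbf 1_{\mathcal A}\}\ge\frac2s\Bigl[\mathbb E\Bigl\{\frac M2F(S)^{M/2-1}\mathbf 1_{\mathcal A}\Bigr\}\Bigr]^2 .$$

*Proof.* (i) We have $\det(I-B)^{\alpha/2}\le\det(I-B/2)^\alpha$. Integrating and rescaling $W$ by $2^{1/2}$ gives $\mathbb E\det(I-B)^{-\alpha/2}\le2^{rd/2}$. Now use $\alpha\ge p/4$ and $\det(I-B)\le e^{-\|B\|}$.

(ii) Let $f_{\mathcal A}\le F'$ be the density of $S$ restricted to $\mathcal A$. The left side equals $M(M-1)\int_0^sF^{M-2}F'f_{\mathcal A}$, which is at least $\frac{M^2}2\int_0^s(F^{M/2-1}f_{\mathcal A})^2$. Apply the Cauchy–Schwarz inequality. ∎

Next come two identities of Stein type. Fix a unit vector $u\in\mathbb R^r$, and choose coordinates so that $y:=Wu$ is the last column of $W$. Define
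$$\Sigma:=I_d-WW^T+yy^T,\quad\theta:=\frac{\operatorname{tr}\Sigma}{q+1},\quad\Gamma:=\Sigma(\Sigma-\theta I),\quad m:=1-y^T\Sigma^{-1}y .$$
The first three quantities depend only on the other columns of $W$. We have $\theta\le2\rho$ and $\|\Gamma\|\le1$. Also
$$m=\frac{\det(I-B)}{\det\Sigma}=\frac1{u^T(I-B)^{-1}u}\in[1-\|B\|,1].$$
Let $V:=\{(\Sigma-yy^T)y\}^T\nabla_y$ and $\mathcal D:=\operatorname{tr}(\Gamma\nabla_y^2)$.

**Lemma 7.** *We have*
$$q\,u^T\Delta u=(q+1)\,\mathbb E\{w(S)(\|y\|^2-\theta)\}. \tag{6}$$
*For Lipschitz $f$,*
$$(q+1)\,\mathbb E\{f\cdot(\|y\|^2-\theta)\}=\mathbb E(Vf). \tag{7}$$
*If $w\in C^2$ and $\alpha>2$, then*
$$u^T\Delta u=\omega_0\,\mathbb E[m^2\mathcal D\{w(S)\}],\qquad\omega_0:=\frac{q+1}{4q(\alpha+1)(\alpha+2)} . \tag{8}$$

*Proof.* Equation (6) follows from (2), because $d-\operatorname{tr}B=(q+1)\theta-\|y\|^2$.

Given the other columns, $y$ has density proportional to $m^\alpha$. The field $V$ has divergence $\operatorname{tr}\Sigma-(d+2)\|y\|^2$, and $Vm=-2\|y\|^2m$. Since $d+2+2\alpha=q+1$, integration by parts gives (7).

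For (8), note that $y^T\Sigma^{-1}\Gamma\Sigma^{-1}y=\|y\|^2-\theta(1-m)$ and $\operatorname{tr}(\Gamma\Sigma^{-1})=2(\alpha+1)\theta$. Hence
$$\mathcal Dm^{\alpha+2}=4(\alpha+1)(\alpha+2)\,m^\alpha(\|y\|^2-\theta).$$
Integrate by parts twice in (6). The first two derivatives of $S$ are $O((1-\|B\|)^{-2})$, and $1-\|B\|\ge m\det\Sigma$, so the boundary terms vanish. ∎

The next lemma shows that selection cannot make an eigenvalue of $B$ much smaller than $\rho$, however large $M$ is. Write $\lambda_-:=\lambda_{\min}(B)$ and
$$\Omega:=\max\{\rho/\lambda_-,\ \|B\|/\rho,\ (1-\|B\|)^{-1}\}\ge1 .$$

**Lemma 8.** *Let $\epsilon\in(0,1)$ and $b\ge0$. If $C\le d\le cp$, then*
$$\mathbb E\bigl\{w(S)(\rho/\lambda_-)^b\,\mathbf 1_{\{\lambda_-<(1-\epsilon)\rho\}}\bigr\}\le Ce^{-cd}\qquad\text{and}\qquad\mathbb E\Omega^b\le C .$$
*The constants depend only on $r,\epsilon,b$.*

*Proof.* Condition on $O,x_2,\dots,x_r$, and write $\mathbb E_1$ for the conditional expectation. Then $w(S)$ is nondecreasing in $x_1$, while $h:=(\rho/x_1)^b\mathbf 1_{\{x_1<(1-\epsilon)\rho\}}$ is nonincreasing. Chebyshev's association inequality gives $\mathbb E_1\{w(S)h\}\le\mathbb E_1w(S)\cdot\mathbb E_1h$.

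Put $f(x):=x^{(d-r-1)/2-b}(1-x)^\alpha$ and $I_\epsilon:=[(1-2\epsilon/3)\rho,(1-\epsilon/3)\rho]$. For large $d$, we have $(\log f)'\ge\epsilon p/8$ on $(0,(1-\epsilon/3)\rho]$. Hence
$$\sup_{(0,(1-\epsilon)\rho)}f\le e^{-\epsilon^2d/24}\inf_{I_\epsilon}f .$$
By rescaling and equivalence of norms, $\int_0^\rho|Q|\le C\int_{I_\epsilon}|Q|$ for every polynomial $Q$ of degree at most $r-1$. Taking $Q(x)=\prod_{i\ge2}(x-x_i)$ gives $\mathbb E_1h\le Ce^{-cd}$. The first claim follows on summing over the $r$ eigenvalues and using $\mathbb Ew(S)=1$.

The same argument with $w\equiv1$ bounds the moments of $\rho/\lambda_-$. By Lemma 6(i) and Jensen's inequality, $\mathbb E(1-\|B\|)^{-1/(8\rho)}\le e^r$. For small $\rho$, this bounds the moments of the other two terms in $\Omega$. ∎

### A.2 The main estimate

In this subsection we assume that $k\ge2$, $\sum_j\|T_j\|^2\le1$ and $\sum_{j\le k}N_j\succeq\kappa I$. Define
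$$\Phi_j:=W^{\otimes j}T_j,\qquad\Psi_j:=W^{\otimes(j-1)}T_j(u),\qquad\Xi_j:=W^{\otimes(j-2)}T_j(u,u),$$
$$S^{(i)}:=\sum_jj^i\|\Phi_j\|^2,\qquad G^{(i)}:=\sum_jj^i\|\Psi_j\|^2,\qquad G:=G^{(1)} .$$
Thus $S=S^{(0)}$. Let $\bar S$ and $\bar G$ be the values of $S$ and $G$ at $B=\rho I$, so that
$$\bar S\ge\kappa\rho^k,\qquad\rho\bar G=u^T\Lambda_\rho u\ge\kappa\rho^k .$$
The terms with $j>k$ contribute at most a fraction $C\rho$ of $\bar S$ and of $\bar G$. Split each sum at $j=k$, and use $\sup_{j>k}j^ix^{j-k}\le C(1-x)^{-i}$ for $x\in[0,1)$. For small $\rho$ and $i\le3$, this gives
$$S\ge c\Omega^{-k}\bar S,\qquad S^{(i)}\le C\Omega^{k+i}\bar S,\qquad G^{(i)}\le C\Omega^{k+i}\bar G. \tag{9}$$

Let $R:=\frac12\langle W,\nabla_W\rangle$ be the radial derivative, so that $RB=B$ and $RS^{(i)}=S^{(i+1)}$. Integration by parts along rays gives
$$\mathbb E(h\,Rf)=\mathbb E(f\,R^*h),\qquad R^*h:=\beta h-Rh,\qquad\beta:=\alpha\operatorname{tr}\{B(I-B)^{-1}\}-\frac{rd}2 . \tag{10}$$
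Note that $|\beta|\le Cd\Omega^2$. We apply (10) only to functions that are locally Lipschitz along rays and that, with their radial derivatives, are bounded by a multiple of a fixed power of $\Omega$. The boundary terms then vanish once $d$ and $\alpha$ exceed a constant.

Let $u_j$ be the projection of $u$ onto the range of $N_j$. For $\tau\ge\rho$, put
$$K:=\frac\tau\rho,\qquad\nu:=\frac1{d^2}\Bigl\{K^k+\sup_{\|u\|=1}\frac{\sum_{j=2}^k\tau^j\|u_j\|^2}{u^T\Lambda_\rho u}\Bigr\}.$$

**Lemma 9.** *Let $\epsilon,\delta\in(0,1/2]$ and $\tau\in[\rho,1-\delta]$. Suppose that $\nu\le1$, $C\le d\le cp$ and*
$$\mathbb P\{\|B\|>\tau/(1+\delta)\}\le M^{-2}e^{-\delta d}. \tag{11}$$
*Put $\mathcal E:=\{(1-\epsilon)\rho I\preceq B\preceq\tau I\}$. Then $\mathbb Ew'(S)\ge1/S(\tau I)$, and*
$$u^T\Delta u=\omega_0\,\mathbb E\{w'(S)J\}$$
*for a random variable $J$ with the following properties.*

*(i) On $\mathcal E$ we have $(d-r)(1-2\rho)\le\operatorname{tr}\Gamma\le d$ and*
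$$\bigl|J-2m^2(G\operatorname{tr}\Gamma+G_1)-\beta\phi\bigr|\le C\nu^{1/2}dG,$$
*where $0\le G_1\le G^{(2)}$ and $0\le\phi\le4m^2G$.*

*(ii) $\mathbb E\{w'(S)(|J|+d\bar G)\mathbf 1_{\mathcal E^c}\}\le e^{-cd}\,\bar G\,\mathbb Ew'(S)$.*

*The constants depend only on $r,k,\kappa,\epsilon,\delta$.*

*Proof. Step 1: the identity.* We first check that $w\in C^2$, by the usual argument from Malliavin calculus. Put $f_1:=R^*(1/S^{(1)})$ and $f_2:=R^*(f_1/S^{(1)})$. These are integrable by (9) and Lemma 8. By (10), $\mathbb E\varphi''(S)=\mathbb E\{\varphi(S)f_2\}$ for all test functions $\varphi$. So the distributional derivative $F'''$ is a finite signed measure without atoms, and hence $F,w\in C^2$.

Define
$$\phi:=\frac{m^2(\nabla_yS)^T\Gamma\nabla_yS}{S^{(1)}},\qquad J:=m^2\mathcal DS+\beta\phi-R\phi .$$
Then $m^2\mathcal D\{w(S)\}=w'(S)m^2\mathcal DS+\phi R\{w'(S)\}$. The identity follows from (8) and (10).

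*Step 2: derivatives of $S$.* When $y$ moves in direction $v$,
$$\partial_v\|\Phi_j\|^2=2j\langle\Phi_j,v\otimes\Psi_j\rangle,$$
$$\partial_v^2\|\Phi_j\|^2=2j\|v\|^2\|\Psi_j\|^2+2j(j-1)\bigl\{\|\Psi_j(v)\|^2+\langle\Phi_j,v\otimes v\otimes\Xi_j\rangle\bigr\}.$$
It follows that $\mathcal DS=2(G\operatorname{tr}\Gamma+G_1+G_2)$, where
$$G_1:=\sum_{j\ge2}j(j-1)\langle\Psi_j,(\Gamma\otimes I)\Psi_j\rangle,\qquad G_2:=\sum_{j\ge2}j(j-1)\langle\Phi_j,\Gamma\otimes\Xi_j\rangle .$$
Clearly $|G_1|\le G^{(2)}$.

To bound $G_2$, note that $\Phi_j$ lies in a tensor power of the $r$-dimensional range of $W$. Therefore $|\langle\Phi_j,\Gamma\otimes\Xi_j\rangle|\le r^{1/2}\|\Phi_j\|\|\Xi_j\|$. Since $T_j(u,u)=T_j(u,u_j)$, we have $\Xi_j=\Psi_j(WB^{-1}u_j)$, and so $\|\Xi_j\|\le\lambda_-^{-1/2}\|u_j\|\|\Psi_j\|$. By Cauchy–Schwarz,
$$|G_2|\le(rGE_u/\lambda_-)^{1/2},\qquad E_u:=\sum_{j\ge2}j^3\|u_j\|^2\|\Phi_j\|^2 . \tag{12}$$

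The $j$th term of $\nabla_yS$ is homogeneous of degree $2j-1$ in $W$. Hence
$$\|\nabla_yS\|^2\le4S^{(1)}G,\qquad\|R\nabla_yS\|^2\le4S^{(3)}G .$$
We also have $\|R\Gamma\|\le3$, $|Rm|\le(1-\|B\|)^{-1}$ and $(S^{(2)})^2\le S^{(1)}S^{(3)}$. The product rule now gives
$$|\phi|\le4m^2G,\qquad|R\phi|\le CG\bigl\{(1-\|B\|)^{-1}+(S^{(3)}/S^{(1)})^{1/2}\bigr\}. \tag{13}$$

*Step 3: proof of (i).* On $\mathcal E$ we have $\Sigma\succeq\delta I\succeq\theta I$. Thus $\Gamma\succeq0$, and $G_1,\phi\ge0$. The matrix $\Gamma$ has eigenvalue $1-\theta$ with multiplicity at least $d-r$, which gives the trace bounds. Splitting the sums at $j=k$ shows that, on $\mathcal E$,
$$G\ge c\bar G,\qquad S^{(1)}\ge c\rho^k,\qquad S^{(3)}\le k^2S^{(1)}+C\tau^k,$$
$$E_u\le k^3\sum_{j=2}^k\tau^j\|u_j\|^2+C\tau^k\le C\nu d^2\rho\bar G .$$
Since $1\le K^k\le\nu d^2$, the bounds (12) and (13) give $|G_2|+|R\phi|\le C\nu^{1/2}dG$. This proves (i).

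*Step 4: proof of (ii).* By (11), $F(S(\tau I))^M\ge1/2$. Apply Lemma 6(ii) with $\mathcal A=\{S\le S(\tau I)\}$ to obtain
$$\mathbb Ew'(S)\ge\frac1{S(\tau I)}\ge\frac c{K^k\bar S}\ge\frac c{d^2\bar S}. \tag{14}$$

For all $B$, splitting at $j=k$ gives $E_u\le C\Omega^{k+3}d^2\rho\bar G$. With (9), (12) and (13), this shows that $|J|\le Cd\,\Omega^{2k+3}\bar G$.

Let $\mathcal E':=\{(1-\epsilon/2)\rho I\preceq B\preceq\tau I/(1+\delta)\}$. Choose a $C$-Lipschitz function $\chi$ of $(\log\lambda_-,\log\|B\|)$, with values in $[0,1]$, that vanishes on $\mathcal E'$ and equals one off $\mathcal E$. Apply (10) with $f=w(S)$ and $h=\chi\Omega^{2k+3}/S^{(1)}$. Using (9) and $|R\Omega|\le\Omega^2$, we find, for some $b$ depending only on $k$,
$$\mathbb E\{w'(S)\Omega^{2k+3}\mathbf 1_{\mathcal E^c}\}\le\mathbb E\{w(S)R^*h\}\le\frac{Cd}{\bar S}\,\mathbb E\{w(S)\Omega^b\mathbf 1_{(\mathcal E')^c}\}.$$

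On the event $\{\|B\|>\tau/(1+\delta)\}$, use $w\le M$, Cauchy–Schwarz, (11) and Lemma 8. This part of the last expectation is at most $Ce^{-\delta d/2}$. On the rest of $(\mathcal E')^c$ we have $\lambda_-<(1-\epsilon/2)\rho$ and $\Omega\le(K/\delta)\rho/\lambda_-$. Since $K\le d$, Lemma 8 bounds that part by $Cd^be^{-cd}$. Comparison with (14) proves (ii) for large $d$. ∎

### A.3 Proofs of the positive results

*Proof of Theorems 2 and 3.* Rescaling $g_0$ does not change $\Pi^\star$, so we may assume the conditions of Appendix A.2.

*Large groups.* Choose $\xi\in(0,1)$ with $S(I)-S((1-\xi)I)\le\kappa/10$. For a fixed link this is possible by continuity, and on $\mathcal G(r,k,\kappa)$ we may take $\xi=\kappa/10$. Since $B^{\otimes j}\preceq B\otimes I$,
$$S(I)-S(B)\ge\sum_j\operatorname{tr}\{(I-B)N_j\}\ge\kappa\operatorname{tr}(I-B).$$
So if some member of a group has $B\succeq(1-\xi)I$, then the winner has $B\succeq0.9I$.

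A projection has $B\succeq(1-\xi)I$ if its first $r$ columns lie within $(\xi/r)^{1/2}$ of $a_1,\dots,a_r$ respectively. By a covering argument, this has probability at least $\{\xi/(9r)\}^{pr/2}$. Hence there is a $C_1$ such that, when $\log M\ge C_1p$, the winner has $B\succeq0.9I$ with probability at least $0.9$. Since $\lambda\le d/q\le1/3$, we obtain $\Delta\succeq0.4I$, which implies (3).

*The remaining case.* Suppose that $\log M<C_1p$. Set
$$x_0:=\frac{8(r+2)\ell}p,\qquad\tau:=1-e^{-2x_0},\qquad\delta:=e^{-16(r+2)(C_1+1)},\qquad\epsilon:=\frac1{8r}.$$
Then $\rho\le\tau\le1-\delta$, $\ p\tau\le C\min(\ell,p)$ and $\tau/(1+\delta)\ge1-e^{-x_0}$. Lemma 6(i) gives $\mathbb P(\|B\|>1-e^{-x_0})\le e^{-2\ell}$, so (11) holds.

For Theorem 2, let $\sigma$ be the least nonzero eigenvalue among $N_1,\dots,N_k$. Then $u^T\Lambda_\rho u\ge\sigma\sum_{j\le k}\rho^j\|u_j\|^2$, and so
$$\nu\le(1+\sigma^{-1})\frac{K^k}{d^2}\le C\Bigl\{\frac{\min(\ell,p)}{d^{1+2/k}}\Bigr\}^k .$$
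For Theorem 3, use $\tau^j\le\tau^2$ for $j\ge2$ and $u^T\Lambda_\rho u\ge\kappa\rho^k$, which give
$$\nu\le\Bigl(1+\frac k\kappa\Bigr)\frac{\tau^2}{d^2\rho^k}\le C\Bigl\{\frac{\min(\ell,p)}{\ell_k}\Bigr\}^2 .$$
In either case, a small constant in the hypothesis makes $\nu$ as small as we wish. It also makes $d$ large, because $\nu\ge d^{-2}$. Thus Lemma 9 applies.

On $\mathcal E$, for large $d$ and small $\rho$, we have $2\operatorname{tr}\Gamma\ge3d/2$, $m\ge\delta$ and
$$\beta\ge\alpha r(1-\epsilon)\rho-rd/2\ge-r\epsilon d=-d/8 .$$
Lemma 9(i) therefore gives $J\ge dG(\delta^2-C\nu^{1/2})\ge cd\bar G$ on $\mathcal E$. By Lemma 9(ii) and $S(\tau I)\le\tau$,
$$u^T\Delta u\ge\frac{cd\bar G}{p^2}\,\mathbb Ew'(S)\ge\frac{c\rho^k}{p\tau}.$$
This proves (3). ∎

*Proof of Theorem 5.* Rescale $g_0$ and choose $k,\kappa$ as in Appendix A.2. Fix $\epsilon\in(0,1/2]$, and take $\tau:=(1+\epsilon)^2\rho$. By (5) and a finite net of the unit sphere in $\mathbb R^r$, we have $\mathbb P\{\|B\|>(1+\epsilon)\rho\}\le Ce^{-cd}$. Since $\log M=o(d)$, condition (11) eventually holds for some fixed $\delta\le\epsilon$. As in the previous proof, $\nu\le CK^k/d^2\to0$.

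Uniformly on $\mathcal E$ and in $u$, we have $m\to1$, $\operatorname{tr}\Gamma/d\to1$ and $G^{(2)}\le C\bar G$. We also have
$$|G/\bar G-1|+|\beta|/d\le C'\epsilon+o(1),$$
where $C'$ depends only on $r$ and $k$. Lemma 9 now gives, uniformly in $u$,
$$u^T\Delta u=\{1+O(\epsilon)+o(1)\}\,2d\,\omega_0\,\bar G\,\mathbb Ew'(S).$$
Since $\epsilon$ is arbitrary, the result follows with $\omega:=2p\,\omega_0\,\mathbb Ew'(S)$. ∎

### A.4 Proof of Theorem 4

We choose the constants in order. First comes a small absolute constant $\eta$, then a small $\gamma_0\le\eta/(16k)$, and finally the constants in the statement. Within the proof, $c$ and $C$ may depend on $k$ and $\eta$ but not on $\gamma_0$. Take $\gamma:=\gamma_0\min(1,\ell/d^2)$. Membership of $\mathcal G(2,k,\kappa_0)$ is immediate from (4), and we now drop the normalising factor.

*Step 1: coordinates.* Take $u=e_2$, and write $W=(y_0,y)$. The vector $\zeta:=\Sigma^{-1/2}y$ is independent of $y_0$ and has density proportional to $(1-\|\zeta\|^2)^\alpha$. It is therefore distributed as $d$ coordinates of a uniform unit vector in $\mathbb R^{p-1}$. Put
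$$x:=\|y_0\|^2,\qquad v:=\|\zeta\|^2=1-m,\qquad z:=(y_0^T\zeta)^2/x .$$
Then $x\sim\mathrm{Beta}(d/2,(p-d)/2)$, with density $f$ say, and $x$ is independent of $(v,z)$. Moreover $z\le v$ and $z\sim\mathrm{Beta}(1/2,(p-2)/2)$.

We have $B_{11}=x$, $B_{12}^2=x(1-x)z$ and $B_{22}=v-xz$. Thus
$$S=x^2-2\gamma x(1-x)z+\psi(v-xz),\qquad\psi(b):=\gamma^2b^2+\gamma_0^2\mathbf 1_{\{k\ge3\}}b^k .$$
Since $(x-\gamma B_{22})^2\le S\le x^2+2\gamma_0^2v^2$,
$$|S^{1/2}-x|\le2\gamma_0v. \tag{15}$$
Direct differentiation gives $Vv=2B_{22}(1-v)$ and
$$VS=-4\gamma B_{12}^2(1-\operatorname{tr}B)+2\psi'(B_{22})\{B(I-B)\}_{22}. \tag{16}$$

*Step 2: truncation.* Let $t:=48\ell/p$, which we may assume is at most $1/10$. Put $s_0:=\eta t$ and $s_1:=2t$. Since $\det(I-B)=(1-x)(1-v)$, Lemma 6(i) gives
$$\mathbb Ee^{p(x+v)/8}\le e^{2d}. \tag{17}$$
The event $\mathcal B:=\{\max(x,v)>t\}$ therefore has probability at most $e^{-4\ell}$. Outside $\mathcal B$, (15) gives $S<s_1^2$.

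We claim that, for small $\eta$ and large $\ell$,
$$MF(s_0^2)^{M/2}\le e^{-\ell}. \tag{18}$$
By (15), $F(s_0^2)\le\mathbb P(x\le2s_0)+e^{-4\ell}$. If $\log M\le d$, then $2s_0\le192\eta\rho$. In this case (5) gives $\mathbb P(x\le2s_0)\le e^{-4\ell}$, and (18) follows.

If instead $\log M>d$, then $M\ge e^{\ell/2}$. The variable $x$ stochastically dominates $N^2/(N^2+\chi^2_{p-1})$, where $N$ is standard normal and independent of $\chi^2_{p-1}$. Since $\mathbb P(\chi^2_{p-1}\le2p)\ge1/2$,
$$\mathbb P(x>2s_0)\ge\tfrac12\mathbb P(N^2>768\,\eta\log M)\ge2M^{-1/2}.$$
Hence $MF(s_0^2)^{M/2}\le Me^{-M^{1/2}/2}\le M^{-2}$, which proves (18).

Let $\tilde w$ equal $w$ on $[s_0^2,s_1^2]$, extended continuously by constants. Let $\chi=\chi(v)$ equal one for $v\le t$, equal zero for $v\ge2t$, and be linear in between. Then
$$|w(S)-\tilde w(S)\chi|\le e^{-\ell}+M\mathbf 1_{\mathcal B},\qquad|V\chi|\le4\cdot\mathbf 1_{\mathcal B}.$$
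The variable $(q+1)(\|y\|^2-\theta)$ has $L^2$ norm at most $4d$. Equations (6) and (7) therefore give
$$q\Delta_{22}\le\mathbb E\{\tilde w'(S)\chi\,VS\}+C\ell e^{-\ell}. \tag{19}$$
Here (7) is first applied with $\tilde w'$ replaced by a continuous function supported in $(s_0^2,s_1^2)$. It extends to $\tilde w'\in L^1$ by formula (20) below, whose inner expectation is bounded.

*Step 3: the sign on each level set.* Fix $v\le2t$ and $s\in[s_0,s_1]$. For $x\in[s_0/2,3t]$ we have $|\partial_xS-2x|\le8k\gamma_0t\le x$. Together with (15), this shows that $S=s^2$ has a unique solution $x_s=x_s(v,z)$. It satisfies
$$s/2\le x_s\le3s/2,\qquad|x_s-s|\le\min\{2\gamma_0v,\ 2\gamma z+\psi(v)/s_0\}.$$
Changing variables from $x$ to $S$ gives, for bounded $h$,
$$\mathbb E\{\tilde w'(S)\chi h\}=\int_{s_0}^{s_1}w'(s^2)\,I_s(h)\,2s\,ds,\qquad I_s(h):=\mathbb E_{v,z}\Bigl[\frac{\chi\,h\,f(x)}{\partial_xS}\Big|_{x=x_s}\Bigr]. \tag{20}$$

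Put $\Theta:=|\log f(x_s)-\log f(s)|$. Since $|(\log f)'|\le Cp$ on $[s_0/2,3t]$, we have $\Theta\le Cp|x_s-s|$.

The hypothesis $\ell\ge\ell_k$ implies that $\gamma_0^2\rho^k\le\gamma^2\rho^2$. Also $\gamma d^2/\ell\le\gamma_0$. Therefore
$$\frac{p\,\psi(v)}{s_0}\le\frac{2p\gamma^2\rho^2}{s_0}\max(1,v/\rho)^k\le C\gamma\gamma_0\max(1,v/\rho)^k. \tag{21}$$
For small $\gamma_0$, it follows that $\Theta\le1+pz/16$ when $v\le48\rho$. For all $v\le2t$ we also have $\Theta\le pv/32$.

The moments of $(p-1)z$ are at most those of $\chi_1^2$, so $\mathbb Ee^{pz/16}\le C$. Moreover $(v/\rho)^k\le(pv)^k\le Ce^{pv/32}$, and (17) gives $\mathbb E(e^{pv/16}\mathbf 1_{\{v>48\rho\}})\le1$. Hence
$$\mathbb E\{\chi e^\Theta\max(1,v/\rho)^k\}\le C. \tag{22}$$

By the Paley–Zygmund and Markov inequalities, the event $\{1/2\le(p-1)z\le48,\ v\le48\rho\}$ has probability at least $\frac1{12}-\frac1{48}-\frac1{40}>0$. On this event $\chi=1$ and $\Theta\le5$. Thus
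$$\mathbb E(\chi ze^{-\Theta})\ge c/p. \tag{23}$$

At $x=x_s$ we have $\operatorname{tr}B\le5t\le1/2$, so (16) gives $VS\le-\gamma x_sz+2k\psi(v)$. Recall that $x_s\le\partial_xS\le3x_s$. By (21)–(23),
$$I_s(VS)\le f(s)\Bigl[-\frac\gamma3\mathbb E(\chi ze^{-\Theta})+\frac{4k}{s_0}\mathbb E\{\chi\psi(v)e^\Theta\}\Bigr]\le f(s)\frac\gamma p(-c+C\gamma_0).$$
We now fix $\gamma_0$ so that the last factor is at most $-c/2$. By (22), $I_s(1)\le Cf(s)/t$. Equation (20) then yields
$$\mathbb E\{\tilde w'(S)\chi\,VS\}\le-\frac{c\gamma t}p\,\mathbb E\{\tilde w'(S)\chi\}. \tag{24}$$

*Step 4: proof of (i).* Apply Lemma 6(ii) to $\mathcal A:=\{S>s_0^2\}\setminus\mathcal B$, which is contained in $\{S<s_1^2\}$. By (18), the expectation on the right side of that lemma is at least $1-F(s_0^2)^{M/2}-M\mathbb P(\mathcal B)\ge1/2$. Hence $\mathbb E\{\tilde w'(S)\chi\}\ge1/(8t^2)$. Combining this with (19), (24) and $\gamma\ge\gamma_0/\ell$ gives
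$$q\Delta_{22}\le-c\gamma_0\ell^{-2}+C\ell e^{-\ell},$$
which is negative for large $\ell$.

Changing the sign of $y$ preserves $S$ and reverses the sign of $B_{12}$, so $\Delta$ is diagonal. The sum of the fields $V$ for $u=e_1$ and $u=e_2$ moves $B$ in the direction $2B(I-B)\succeq0$, along which $S$ is nondecreasing. Approximating $w$ uniformly by smooth nondecreasing functions in (6) and (7), we obtain $\operatorname{tr}\Delta\ge0$ for every value of $\gamma$. Thus $\Delta_{11}>0$, which proves (i).

*Step 5: proof of (ii).* At each value of $\gamma$ the winner is almost surely unique. By dominated convergence, $\Delta_{22}$ is therefore continuous in $\gamma$.

If $k\ge3$ and $\gamma=0$, then $VS\ge0$ by (16), and the approximation in Step 4 gives $\Delta_{22}\ge0$. If $k=2$ and $\gamma=1$, then symmetry gives $\Delta_{22}=\frac12\operatorname{tr}\Delta\ge0$. In either case $\Delta_{22}$ vanishes somewhere between this value of $\gamma$ and the value in (i). All links on that segment belong to $\mathcal G(2,k,\kappa_0)$, so (2) completes the proof. ∎
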